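\documentclass{article}
\usepackage{amsmath,amssymb,times}
\usepackage[round]{natbib}

\newcommand{\T}{\mathcal{T}}
\newcommand{\X}{\mathcal{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Expect}{\mathop{\mathbf{E}}}

\begin{document}

\title{A short proof that combining policy gradient and Q-learning is near-optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
PGQL mixes an entropy regularized policy gradient update with a Q-learning
update. O'Donoghue, Munos, Kavukcuoglu and Mnih proved that its tabular fixed
points become optimal as the regularization weight $\alpha$ tends to zero. In
this paper we obtain their theorem from a single inequality. At a fixed point
the estimated Q-values lie on the line segment between the targets of the two
updates, so the triangle inequality for these three points is an equality. This
bounds the errors of both updates at once, and the weight used to mix them drops
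out. The argument also gives a sharper result: for every mixing weight, the
Q-values of the policy are within $\gamma\alpha\log|\A|/(1-\gamma)$ of optimal,
where $\gamma$ is the discount factor and $\A$ is the set of actions. We close
with an example showing that this bound is asymptotically tight.
\end{abstract}

\section{Introduction}

A reinforcement learning agent can improve its policy by following a policy
gradient, or it can fit action-values by Q-learning. The PGQL algorithm of
\citet{pgql} does both with one set of parameters. It reads an estimate $\tilde
Q$ of the action-values off the policy $\pi$, and pulls that estimate towards
two targets: the true action-values $Q^\pi$, and the Q-learning target
$\T^\star\tilde Q$.

The main theorem of that paper (its \S3.4, \S4.3 and Appendix A) concerns the
fixed points of this scheme in the tabular case. It says that as the entropy
weight $\alpha$ tends to zero,
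\begin{equation}
\label{e-limits}
\|\tilde Q-Q^\pi\|\to0,\quad
\|\T^\star\tilde Q-\tilde Q\|\to0,\quad
\|\T^\star Q^\pi-Q^\pi\|\to0,\quad
Q^\pi\to Q^\star,
\end{equation}
and that for regularized policy gradient alone, at every $\alpha>0$,
\begin{equation}
\label{e-pg-bound}
0\le\T^\star Q^\pi-Q^\pi\le|\A|\alpha/\mathrm{e}.
\end{equation}
The original proof obtains (\ref{e-pg-bound}) by bounding each softmax
probability by an exponential and maximizing $x\exp(-x/\alpha)$. It then reuses
that estimate for PGQL and treats the three norms in (\ref{e-limits}) in turn,
with three chains of inequalities, each feeding the next.

In this paper we bound the \emph{sum} of the first two norms instead. That sum
is exactly the distance between the two targets, which one contraction step
controls. The rest of (\ref{e-limits}) and (\ref{e-pg-bound}) is read off from
the resulting inequality, so plain policy gradient needs no separate treatment.
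The whole proof is in \S\ref{s-residual}, and it uses only the textbook
properties of Bellman operators listed in \S\ref{s-rl}.

\subsection{Prior work}

The algorithm, its fixed point equation and the theorem are due to \citet{pgql},
whose proof is the only one we know of for a general mixing weight. We keep one
step from it, the comparison of $\T^\star\tilde Q$ with $Q^\pi$ by way of
$\T^\pi\tilde Q$. What we add is the observation that this step, combined with
the equality case of the triangle inequality, makes the remaining chains
unnecessary and gives a tight bound that does not depend on the mixing weight.

The gap between a maximum and a Boltzmann average was studied further by
\citet{song}. The bound $\alpha\log|\A|$ on this gap is known; see
\citet{pan}, who deduce an error bound of $\alpha\log|\A|/(1-\gamma)$ for
Boltzmann value iteration. Their result applies to the fixed points of
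regularized policy gradient without the Q-learning term. We reprove the gap
bound, which is immediate in the PGQL parameterization. Turning a Bellman
residual or a value error into a bound on the loss of a policy is classical
\citep{williams,singh}, and our last step is of that kind.

In \citet{nachum}, \citet{schulman} and the short proof of \citet{richemond},
policy gradient is related to \emph{soft} Q-learning. There the entropy is part
of the return, so the fixed points differ from the ones considered here.
Boltzmann updates with ordinary returns can have several fixed points
\citep{asadi}, and our bounds hold at all of them. \citet{neu} point out that
the original analysis does not show that a fixed point exists. This is not
needed for the theorem, but we verify it in the appendix, using Brouwer's
theorem in the manner of \citet{defarias}.

\section{Reinforcement learning}
\label{s-rl}

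Fix a Markov decision process with finite state set $\X$, finite action set
$\A$, expected rewards $r(s,a)$ and discount factor $\gamma\in(0,1)$. A policy
$\pi$ takes action $a$ in state $s$ with probability $\pi(s,a)$. Its entropy at
$s$ is $H^\pi(s)=-\sum_a\pi(s,a)\log\pi(s,a)$, which is at most $\log|\A|$. All
norms are sup-norms, and inequalities between functions are entrywise.

\paragraph{Action-values.}
We write $Q^\pi(s,a)$ for the expected discounted return when the first action
from $s$ is $a$ and later actions are drawn from $\pi$. We set
$V^\pi(s)=\sum_a\pi(s,a)Q^\pi(s,a)$ and $Q^\star(s,a)=\max_\pi Q^\pi(s,a)$.

\paragraph{Bellman equation.}
With $s'$ the random successor of $(s,a)$, the Bellman operators are
\begin{align*}
\T^\pi Q(s,a)&=r(s,a)+\gamma\Expect_{s'}\sum_b\pi(s',b)Q(s',b),\\
\T^\star Q(s,a)&=r(s,a)+\gamma\Expect_{s'}\max_bQ(s',b).
\end{align*}
Both are monotone $\gamma$-contractions, their fixed points are $Q^\pi$ and
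$Q^\star$ respectively, and $\T^\pi Q\le\T^\star Q$ for every $Q$
\citep{bertsekas}.

\section{PGQL}

In this section we recall the algorithm, derive its fixed point equation, and
prove the theorem.

\subsection{PGQL update}

Let $\alpha>0$ be the entropy weight and $\eta\in[0,1]$ the mixing weight. The
agent holds a strictly positive policy $\pi$ with parameters $\theta$, and a
function $V$ on states with parameters $w$. From these it forms the estimate
\begin{equation}
\label{e-estimate}
\tilde Q(s,a)=V(s)+\alpha\bigl(\log\pi(s,a)+H^\pi(s)\bigr).
\end{equation}
In terms of the error $D=(1-\eta)Q^\pi+\eta\T^\star\tilde Q-\tilde Q$, the batch
update is
\[
\Delta\theta\propto\Expect_{s,a}D(s,a)\nabla_\theta\log\pi(s,a),\qquad
\Delta w\propto\Expect_{s,a}D(s,a)\nabla_wV(s).
\]
Here $(s,a)$ has probability $d^\pi(s)\pi(s,a)$, where $d^\pi$ is the
distribution of visited states. As in the original analysis, we assume that
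$d^\pi(s)>0$ for all $s$.

\subsection{Tabular fixed point}

In the tabular case each number $V(s)$ and each distribution $\pi(s,\cdot)$ can
be varied freely. The feasible directions for $\pi$ are spanned by those that
move probability from an action $b$ to an action $a$ at one state $s$. Since
$\pi\nabla\log\pi=\nabla\pi$, the component of $\Delta\theta$ along such a
direction is proportional to $d^\pi(s)(D(s,a)-D(s,b))$. So the policy is
stationary exactly when each $D(s,\cdot)$ is constant. Likewise, $V$ is
stationary exactly when each $D(s,\cdot)$ has mean zero under $\pi$. The fixed
points are therefore the solutions of $D=0$, that is,
\begin{equation}
\label{e-fixed}
\tilde Q=(1-\eta)Q^\pi+\eta\T^\star\tilde Q.
\end{equation}

This includes plain regularized policy gradient, whose update is
$\Expect_{s,a}Q^\pi\nabla_\theta\log\pi+\alpha\Expect_s\nabla_\theta H^\pi$.
Along feasible directions that update has the form above, with
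$Q^\pi-\alpha\log\pi$ in place of $D$. It is stationary exactly when this
function is constant at each state, and hence equal to its mean $V^\pi+\alpha
H^\pi$. Equivalently $\pi=\exp((Q^\pi-V^\pi)/\alpha-H^\pi)$, which is
(\ref{e-fixed}) with $\eta=0$ and $V=V^\pi$.

\subsection{Bellman residual}
\label{s-residual}

Let $\epsilon=\gamma\alpha\log|\A|$. We show that for every $\alpha>0$ and every
$\eta\in[0,1]$, each fixed point satisfies
\begin{equation}
\label{e-main}
\|\T^\star\tilde Q-\tilde Q\|+(1-\gamma)\|\tilde Q-Q^\pi\|\le\epsilon,
\end{equation}
and consequently
\begin{equation}
\label{e-loss}
0\le\T^\star Q^\pi-Q^\pi\le Q^\star-Q^\pi\le\frac{\epsilon}{1-\gamma}.
\end{equation}

\paragraph{Proof.}
By (\ref{e-estimate}), the mean of $\tilde Q(s,\cdot)$ under $\pi$ is $V(s)$.
Its maximum is at most $V(s)+\alpha\log|\A|$, because $\log\pi\le0$ and
$H^\pi\le\log|\A|$. Hence $\|\T^\star\tilde Q-\T^\pi\tilde Q\|\le\epsilon$.

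By (\ref{e-fixed}), $\tilde Q$ lies on the segment from $\T^\star\tilde Q$ to
$Q^\pi=\T^\pi Q^\pi$, and lengths add along a segment. Passing through
$\T^\pi\tilde Q$ and using that $\T^\pi$ is a contraction, we get
\begin{equation}
\label{e-segment}
\|\T^\star\tilde Q-\tilde Q\|+\|\tilde Q-Q^\pi\|
=\|\T^\star\tilde Q-\T^\pi Q^\pi\|
\le\epsilon+\gamma\|\tilde Q-Q^\pi\|,
\end{equation}
which is (\ref{e-main}).

The first two inequalities in (\ref{e-loss}) hold for any policy, since
$Q^\pi=\T^\pi Q^\pi\le\T^\star Q^\pi\le\T^\star Q^\star=Q^\star$. For the third,
contraction of $\T^\star$ gives $\|Q^\star-\tilde Q\|\le\gamma\|Q^\star-\tilde
Q\|+\|\T^\star\tilde Q-\tilde Q\|$, and so by (\ref{e-main})
\[
\|Q^\star-Q^\pi\|
\le\frac{\|\T^\star\tilde Q-\tilde Q\|}{1-\gamma}+\|\tilde Q-Q^\pi\|
\le\frac{\epsilon}{1-\gamma}.\qquad\square
\]

Letting $\alpha\to0$ in (\ref{e-main}) and (\ref{e-loss}) gives all four limits
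in (\ref{e-limits}), uniformly over $\eta$ and over the choice of fixed point.
When $\eta=0$ we have $\tilde Q=Q^\pi$, so $0\le\T^\star
Q^\pi-Q^\pi\le\gamma\alpha\log|\A|$. This implies (\ref{e-pg-bound}), as $\log
x\le x/\mathrm{e}$. The theorem is now proved in full.

\paragraph{Remark.}
The intermediate estimates of the original proof, which depend on $\eta$, are
also contained in (\ref{e-segment}). They are stated in terms of
$\delta=\|\T^\star\tilde Q-\T^\pi\tilde Q\|$, and (\ref{e-segment}) holds with
$\delta$ in place of $\epsilon$. If the segment has length $L$, then
\[
\|\tilde Q-Q^\pi\|=\eta L,\quad
\|\T^\star\tilde Q-\tilde Q\|=(1-\eta)L,\quad
\|\T^\star Q^\pi-Q^\pi\|\le(1+\gamma\eta)L,
\]
the last by passing through $\T^\star\tilde Q$, and (\ref{e-segment}) says that
$L\le\delta/(1-\eta\gamma)$. The corresponding multiples of
$\delta/(1-\eta\gamma)$ in \citet{pgql} are $\eta$, $3$ and $3+(1+\gamma)\eta$.
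Converting their residual bound into a bound on $\|Q^\star-Q^\pi\|$ in the usual
way gives order $\delta/(1-\gamma)^2$ at $\eta=1$. The proof above gives
$\delta/(1-\gamma)$ for every $\eta$.

\section{A tight example}

Here we show that, for any $\alpha$, $\gamma$ and $\eta$, neither (\ref{e-main})
nor the last bound in (\ref{e-loss}) can be improved by a constant factor. Take
one state and $m+1$ actions, where $m\ge2$. One action has reward $0$ and the
others have reward $-\alpha\log(m/\log m)$, so $Q^\star=r$.

With one state, both $Q^\pi$ and $\T^\star\tilde Q$ differ from $r$ by a
constant. At a fixed point, therefore, $\tilde Q=r-k$ for some constant $k$, and
$\pi\propto\exp(r/\alpha)$. The mean reward of this policy is $-\ell$, where
\[
\ell=\alpha\,\frac{\log m}{1+\log m}\,\log\frac{m}{\log m}.
\]
Thus $Q^\pi=r-K$ with $K=\gamma\ell/(1-\gamma)$. Also $\T^\star\tilde Q=r-\gamma
k$, so (\ref{e-fixed}) holds exactly when $k=(1-\eta)K/(1-\eta\gamma)$, a number
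in $[0,K]$. The left side of (\ref{e-main}) is then
$(1-\gamma)k+(1-\gamma)(K-k)=\gamma\ell$, and
$Q^\star-Q^\pi=\gamma\ell/(1-\gamma)$. Finally, $\gamma\ell/\epsilon\to1$ as
$m\to\infty$.

\section{Conclusions}

At a tabular fixed point of PGQL, the policy gradient error and the Q-learning
error add up in norm to the distance between the two targets. Bounding that
distance once proves the theorem of \citet{pgql}. It also shows that the
worst-case guarantee $\gamma\alpha\log|\A|/(1-\gamma)$ for regularized policy
gradient survives unchanged, however much Q-learning is mixed in. Like the
original theorem, this describes the fixed points and does not assert that the
updates converge to one.

\appendix

\section{Existence of a fixed point}

We check that (\ref{e-fixed}) has a solution for every $\alpha>0$ and
$\eta\in[0,1]$. Brouwer's theorem states that a continuous map from a nonempty
compact convex subset of $\mathbb{R}^n$ to itself has a fixed point. For a table
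$Q$, let $\pi_Q$ be the policy with $\pi_Q(s,\cdot)\propto\exp(Q(s,\cdot)/\alpha)$,
and set
\[
F(Q)=(1-\eta)Q^{\pi_Q}+\eta\T^\star Q.
\]
This map is continuous, because $Q^\pi=(I-\gamma P^\pi)^{-1}r$, where $P^\pi$ is
the transition matrix of $\pi$ on state-action pairs. If $Q$ lies in the cube
$\|Q\|\le\|r\|/(1-\gamma)$, then so do $Q^{\pi_Q}$ and $\T^\star Q$, and hence
so does $F(Q)$. Therefore $F(Q)=Q$ for some $Q$.

Put $\pi=\pi_Q$ and $V(s)=\sum_a\pi(s,a)Q(s,a)$. The function $Q-\alpha\log\pi$
is constant at each state, so it equals its mean $V+\alpha H^\pi$. Thus $Q$ is
the estimate (\ref{e-estimate}) formed from $\pi$ and $V$, and $F(Q)=Q$ is
equation (\ref{e-fixed}).

\end{document}
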